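\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\VV}{\mathcal V}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The soundness thresholds of the two-copy Gaussianity tests\\ are $5/8$ and $35/64$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state that passes the two-copy Gaussianity test with probability above $7/8$ is known to overlap a Gaussian state, uniformly in the number of modes.
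We ask for the true threshold at which this guarantee begins.
It is exactly $5/8$ for fermions and $35/64$ for bosons with zero mean.
Above the threshold the squared Gaussian fidelity grows at least linearly, and at the threshold the test is fooled only by delocalized clusters of three fermions or four bosons.
The proof first confines an accepted state to boundedly many quasiparticles, and then solves the test in a limit where such clusters behave as elementary particles.
\end{abstract}

\section{Introduction}
Pure fermionic Gaussian states, and pure bosonic Gaussian states with zero mean, are singled out by a symmetry: two copies are unchanged by every rotation that mixes them.
Measuring this symmetry gives a test that never rejects a Gaussian state.
Let $p(\psi)$ be its acceptance probability on a pure state $\psi$ of $m$ modes, and let $F(\psi)=\sup_\gamma\abs{\ip{\gamma|\psi}}$ be the fidelity with the Gaussian states (always of zero mean for bosons).
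Bri\"et, Castro-Silva, Walter and Witteveen \cite[Thms.~5.2 and 6.4]{BCWW} proved that, for every $m$,
\begin{equation}\label{eq:known}
  F(\psi)^2\ \ge\ 8\left(p(\psi)-\tfrac78\right).
\end{equation}
The number $7/8$ comes from the spectral gap of Kac's walk, and below it the bound says nothing.
How often must a state pass the test before it is guaranteed a Gaussian component that survives as $m\to\infty$?
For the stabilizer test, any constant advantage over a random state suffices \cite{AD,BvDH,MT}.
The Gaussianity tests behave differently, and we determine their thresholds exactly.

\begin{theorem}[Soundness thresholds]\label{thm:main}
Let $\tau=5/8$ for fermions and $\tau=35/64$ for bosons.
There is a constant $C$ such that every pure state, on any number of modes, satisfies
\[ p(\psi)\le\tau+C\,F(\psi)^2 . \]
Both $\tau$ and the exponent are optimal: for each $\alpha\in[0,1]$ there are states with $F\le\alpha+o(1)$ and $p\ge\tau+\alpha^2/4-o(1)$ as $m\to\infty$.
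\end{theorem}

No assumption on parity or energy is made.
The constant $C$ comes from a compactness argument and is not explicit.
We also identify the states that attain the threshold.

\begin{theorem}[Extremal states]\label{thm:extremal}
Let $d=3$ for fermions and $d=4$ for bosons.
A sequence of pure states satisfies $F\to0$ and $p\to\tau$ if and only if, up to Gaussian unitaries and errors $o(1)$ in norm, it consists of $d$-particle states whose reduced density matrices on $1,\dots,d-1$ particles have operator norm $o(1)$.
\end{theorem}

An example is a cluster of $d$ particles spread over $k\to\infty$ disjoint blocks of modes,
\begin{equation}\label{eq:example}
  \frac1{\sqrt k}\sum_{j=0}^{k-1}a^\dagger_{jd+1}\cdots a^\dagger_{jd+d}\,|0\rangle .
\end{equation}

\subsection{Techniques}
The main obstacle is that a state with $F\to0$ comes with no preferred Gaussian state to expand around.
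Our first step supplies one.

\begin{theorem}[Localization]\label{thm:local}
If $p(\psi)\ge\eta>0$, there is a Gaussian unitary $U$ such that the component of $U\psi$ with fewer than $\exp(C\log^2(2/\eta))$ particles has norm greater than $\eta/8$.
\end{theorem}

The proof uses the operator $K_\psi$ that describes the gradient of $p$ in \cite{BCWW}.
If $K_\psi$ has two large eigenvalues, we increase $p$ by a constant factor.
Otherwise, the top eigenvector can be smoothed into a state with few quasiparticles.
The required estimates come from rotations among two, three and four copies.

The second step sends $m\to\infty$ at bounded particle number.
In this limit every state is a polynomial in \emph{primes}, that is, clusters which cannot be split into smaller ones.
Gaussian states involve only primes of one or two particles, so a state with $F=0$ must contain a larger prime.
A rotation by $\theta$ leaves a $k$-particle prime in its copy with amplitude $\cos^k\theta$.
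The thresholds are twice the averages of $\cos^6\theta$ and $\cos^8\theta$.
The two statistics differ because bosonic states of odd parity are always rejected.

The third step expands $p$ to second order around the extremal states.

\subsection{Prior work}
The fermionic test goes back to \cite{Bravyi,Melo}, and the bosonic one is studied in \cite{Girardi}.
Mode-independent soundness was proved independently in \cite{BCWW,Iyer,Rad,West}.
The analyses in \cite{BCWW,Iyer,Rad} use a gradient flow and a three-copy spectral gap.
West and Larocca \cite{West} obtain \eqref{eq:known} for fermions by deforming the state one mode at a time.
To our knowledge, no mode-independent consequence of $p<7/8$ has been published for these tests.
The corresponding problem for the product test was raised in \cite{HM} and resolved in \cite{SW,BJW}.
We do not treat the coherent-state test or the four-copy test of \cite{BCWW}.

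Several of our tools are adapted from other settings.
Decompositions into polynomials with small contractions appear in the study of Gaussian chaos \cite{NP,Kane,DS,HMP}, and their use in an ultraproduct parallels \cite{ESS}.
That highly entangled clusters behave as elementary particles is the principle behind composite bosons \cite{Law}.
We also use a weighted-norm argument in the style of Combes and Thomas \cite{CT}, the splitting argument of concentration-compactness \cite{Lions}, and the compactness method of Bianchi and Egnell \cite{BE}.

\section{Preliminaries}
Throughout, $(d,\tau)=(3,5/8)$ for fermions and $(d,\tau)=(4,35/64)$ for bosons.
We write $c=\cos\theta$, $s=\sin\theta$, and $\E_\theta$ for the uniform average over $\theta$.
With $b_k=\E_\theta c^{2k}=4^{-k}\binom{2k}k$, we have $\tau=2b_d$.
The letter $C$ denotes absolute constants.

Let $\HH$ be the Fock space of $m$ modes, $N$ the number operator, and $\Pi_k,\Pi_{<n},\Pi_{\ge n}$ its spectral projections.
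Gaussian unitaries are those generated by homogeneous quadratic Hamiltonians and, for fermions, a Majorana operator.
The Gaussian states then form the orbit of the vacuum.
We identify a $k$-particle vector with an (anti)symmetric tensor, and with the polynomial in creation operators that creates it.
If $x$ and $y$ have $k$ and $l$ particles, their product $xy$ is $\binom{k+l}k^{1/2}$ times the (anti)symmetrization of the tensor product.
In particular,
\begin{equation}\label{eq:product}
  \norm{xy}\le\tbinom{k+l}{k}^{1/2}\norm x\norm y .
\end{equation}

The space $\HH^{\ot t}$ is the Fock space over $\CC^t\ot\CC^m$, on which $\mathrm U(t)$ acts by second quantization.
Let $L_{ab}$ be the generator of rotations between copies $a$ and $b$.
For $t=2$ we write $L$ and $U_\theta=e^{-i\theta L}$.
The test accepts on the kernel of $L$:
\[ P=\E_\theta U_\theta,\qquad p(\psi)=\norm{P(\psi\ot\psi)}^2 . \]
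We use the formulas for $p$ and $F$ also for unnormalized vectors.
For fermions, $L_{ab}$ contains parity operators that cancel in $L_{ab}^2$.
So for both statistics, $\abs{L_{ab}}$ is $\abs L$ acting on copies $a$ and $b$.
For a unit vector $e\in\mathbb R^2$, let $x^{e}$ be the polynomial $x$ placed in the modes $e\ot\CC^m$.
Then
\[ x\ot y=x^{e_1}y^{e_2},\qquad U_\theta(x\ot y)=x^{(c,s)}\,y^{(-s,c)} . \]

The projection $P$ commutes with the total particle number, with the parity of either copy, and with $U\ot U$ for Gaussian $U$.
The operator $U_\pi$ is the total parity.
On two vectors of equal parity $U_{\pi/2}$ is the swap, except that it is minus the swap for odd bosonic vectors.
Hence the parity components of $\psi$ satisfy
\begin{equation}\label{eq:parity}
  p(\psi)=p(\psi_+)+p(\psi_-),\qquad F(\psi_\pm)\le F(\psi),\qquad p(\psi_-)=0\ \text{ for bosons}.
\end{equation}
Call a vector \emph{admissible} if it has definite parity, which for bosons must be even.
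For admissible $x,y$ we have $P(x\ot y)=P(y\ot x)$, and this vector vanishes if the parities differ.

\begin{lemma}\label{lem:cauchy}
For unit two-particle vectors $Q_1,\dots,Q_k$ we have $\abs{\ip{\psi|Q_1\cdots Q_k}}\le C_kF(\psi)$, with $C_k$ depending only on $k$.
For fermions the same holds for $fQ_1\cdots Q_k$, where $f$ is a unit one-particle vector.
\end{lemma}
\begin{proof}
If $\norm Q\le1/2$, then $\norm{e^Q}\le4$ by \eqref{eq:product}, and for fermions also $\norm{fe^Q}\le4$.
The tensor squares of these vectors are rotation invariant, so by \eqref{eq:known} they are multiples of Gaussian states.
Take $Q=\sum_jz_jQ_j$ with $\abs{z_j}=1/(2k)$, and extract the coefficient of $z_1\cdots z_k$ by Cauchy's formula.
\end{proof}

\begin{lemma}\label{lem:homogeneous}
Let $x$ be a $d$-particle vector, and let $\rho_r$ be its reduced operator on $r$ particles, of trace $\norm x^2$.
With $\sigma=1$ for fermions and $\sigma=-1$ for bosons,
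\begin{equation}\label{eq:homogeneous}
  \ip{x\ot x|U_\theta|x\ot x}=\sum_{r=0}^d\sigma^r\tbinom dr^2c^{2d-2r}s^{2r}\tr\rho_r^2 .
\end{equation}
Consequently, if $x=\Pi_d\psi$ for a unit vector $\psi$, then $p(x)\le\tau\norm x^4+CF(\psi)^2$.
\end{lemma}
\begin{proof}
Expand the inner product over matchings of the $2d$ particles, with overall normalization $d!^{-2}$.
There are $\binom dr^2d!^2$ matchings in which $r$ particles of each copy change copy.
Each contributes $c^{2d-2r}(-s^2)^r\tr\rho_r^2$, with a further sign $(-1)^r$ for fermions.
This proves \eqref{eq:homogeneous}.

The terms $r=0,d$ average to $\tau\norm x^4$.
Each other term is nonpositive or a bounded multiple of $\tr\rho_2^2\le\norm{\rho_2}$, since $\tr\rho_1^2=\tr\rho_2^2$ when $d=3$.
Finally, $\norm{\rho_2}^{1/2}\le\sup\abs{\ip{\psi|yz}}$ over unit vectors $y,z$ with $2$ and $d-2$ particles.
This is at most $CF(\psi)$ by Lemma~\ref{lem:cauchy}.
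\end{proof}

\section{Localization of accepted states}
In this section we prove Theorem~\ref{thm:local}.
Put $w(z)=1+\abs z$ and $W=w(L)$, and define
\[ \abs x_n=\sup_{U\text{ Gaussian}}\norm{\Pi_{<n}Ux},\qquad M_a(u)=\norm{W^a(u\ot u)},\qquad K_{x,y}h=(I\ot\langle x|)P(h\ot y). \]
Note that $\abs\cdot_n$ is a seminorm.
For a unit vector $\phi$, the operator $K_\phi=K_{\phi,\phi}$ is a positive contraction with $\ip{h|K_\phi|h}=\norm{P(h\ot\phi)}^2$.
If $\phi$ is admissible, the range of $K_\phi$ lies in the parity sector of $\phi$.

\subsection{Estimates from rotations among copies}
As in \cite[Sec.~4]{BCWW}, we use that in the representation of integer spin $j$ the vectors invariant about one axis form a line.
Let $X_j$ be the outcome of measuring the spin of such a vector about a perpendicular axis.
Its characteristic function is the Legendre polynomial $P_j(\cos\theta)$, so
\begin{equation}\label{eq:arcsine}
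  \Pr[X_j=j-2k]=b_kb_{j-k}\le\big((k+1)(j-k+1)\big)^{-1/2}\qquad(0\le k\le j).
\end{equation}

\begin{lemma}\label{lem:arcsine}
Let $X\sim X_j$ and $Y\sim X_{j'}$ be independent, with $j\ge j'\ge0$.
Then $\E\,w(X\pm Y)^{-t}\le Cw(j)^{-t}$ for $0\le t\le3/4$.
\end{lemma}
\begin{proof}
By Jensen's inequality it suffices to take $t=3/4$.
Put $J=w(j)$.
If $j'\le j/2$, then \eqref{eq:arcsine} gives $\Pr[X\pm Y=z]\le C/J$ for $\abs z\le j/4$, and the claim follows by summation.
Otherwise both mass functions have $\ell^{5/3}$ norm at most $CJ^{-2/5}$.
By Young's inequality their convolution has $\ell^5$ norm at most $CJ^{-4/5}$.
The $\ell^{5/4}$ norm of $w^{-3/4}$ on $[-2j,2j]$ is at most $CJ^{1/20}$, and H\"older's inequality finishes the proof.
\end{proof}

\begin{lemma}[Two copies]\label{lem:two}
For $n\ge1$, $R\ge2$, and unit vectors $\phi,h$,
\[ \norm{P(\Pi_{<n}\ot\Pi_{\ge Rn})}\le CR^{-1/4},\qquad \abs{K_\phi h}_n\le\abs\phi_{Rn}^2+CR^{-1/4}. \]
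\end{lemma}
\begin{proof}
We may assume $R\ge8$.
Under $\mathrm{SU}(2)$ we have $J_z=(N_1-N_2)/2$ and $L=\pm2J_y$.
A sector of total particle number $T\ge Rn$ contains only spins $j\le T/2$.
There, $N_1<n$ forces $j>T/4$ and $J_z<-j+n$.
By \eqref{eq:arcsine}, this event has probability at most $C\sqrt{n/T}$ when $J_y=0$.
This proves the first bound.

For the second, it suffices by Gaussian covariance to bound $\ip{g\ot\phi|P|h\ot\phi}$ for unit $g$ with fewer than $n$ particles.
Replacing the left $\phi$ by $\Pi_{<Rn/2}\phi$ costs $CR^{-1/4}$.
By number conservation, the right $\phi$ can then be replaced by $\Pi_{<Rn}\phi$ at no cost.
\end{proof}

\begin{lemma}[Three copies]\label{lem:three}
For unit vectors $x,y$, we have $\norm{W^{3/8}(K_{x,y}\ot I)W^{-3/8}}\le C$.
\end{lemma}
\begin{proof}
This operator is a compression of $W_{13}^{3/8}P_{12}W_{13}^{-3/8}$.
On the spin-$j$ representation of $\mathrm{SO}(3)$, the latter has rank one and squared norm $\E\,w(X_j)^{3/4}\cdot\E\,w(X_j)^{-3/4}$.
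Apply Lemma~\ref{lem:arcsine} with $j'=0$.
\end{proof}

\begin{lemma}[Four copies]\label{lem:four}
For unit vectors $u,y$ and $0\le a\le3/8$,
\[ M_{2a}(K_uy)\le CM_a(u)^2,\qquad M_1(K_uy)\le CM_{3/4}(u)^2M_{3/4}(y). \]
\end{lemma}
\begin{proof}
We have $(K_uy)^{\ot2}=\langle u\ot u|_{34}\,P_{13}P_{24}\,(y\ot y\ot u\ot u)$.
Therefore
\[ M_b(K_uy)\le\norm T\,M_a(u)^2M_{a'}(y),\qquad T=W_{12}^bW_{34}^{-a}P_{13}P_{24}W_{12}^{-a'}W_{34}^{-a}. \]
Write $\mathfrak{so}(4)$ as the sum of two spins $J,J'$.
Up to signs, $L_{12},L_{34}=J_z\pm J_z'$ and $L_{13},L_{24}=J_y\pm J_y'$.
On the irreducible representation $(j,j')$, the operator $P_{13}P_{24}$ thus vanishes unless both spins are integers.
In that case it has rank one, and
\[ \norm T^2=\E\big[w(X+Y)^{2b}w(X-Y)^{-2a}\big]\cdot\E\big[w(X+Y)^{-2a'}w(X-Y)^{-2a}\big] \]
for independent $X\sim X_j$ and $Y\sim X_{j'}$.
Assume $j\ge j'$, and put $A=w(j)$ and $A'=w(j')$.

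For $(b,a')=(2a,0)$, Lemma~\ref{lem:arcsine} bounds the product by $CA^{4a}A^{-2a}A^{-2a}=C$.

Now let $b=1$ and $a=a'=3/4$.
Since $w(X+Y)\le w(X-Y)+2j'$, the first factor is at most $C(A^{1/2}+A'^2A^{-3/4})$.
Since $w(X+Y)w(X-Y)\ge\sqrt{w(X)w(Y)}$, the second is at most $C(AA')^{-3/4}$.
Their product is bounded because $A'\le A$.
\end{proof}

\subsection{From an isolated eigenvalue to few quasiparticles}

\begin{lemma}\label{lem:gap}
Let $\phi$ be an admissible unit vector.
Suppose $K_\phi$ has a simple eigenvalue $\kappa\ge\eta$ with unit eigenvector $v$, and the rest of its spectrum lies in $[0,3\kappa/4]$.
Then $M_a(v)\le C\eta^{-2}$ for $0\le a\le1/(C\log(2/\eta))$.
\end{lemma}
\begin{proof}
Let $\Phi=(K_{\phi,v}\ot I)P(\phi\ot v)$.
Then $\norm\Phi\le1$, and $\norm{W^{3/8}\Phi}\le C$ by Lemma~\ref{lem:three}.
By the symmetry of $P$,
\[ \ip{v\ot v|\Phi}=\norm{K_v\phi}^2\ge\ip{\phi|K_v|\phi}^2=\kappa^2 . \]
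The vectors $\Phi_r=(K_\phi\ot K_\phi/\kappa^2)^r\Phi$ converge to $\ip{v\ot v|\Phi}\,v\ot v$.
Their differences $\Delta_r=\Phi_{r+1}-\Phi_r$ satisfy $\norm{\Delta_r}\le(3/4)^r$ by the gap, and $\norm{W^{3/8}\Delta_r}\le(C/\eta)^{2r+2}$ by Lemma~\ref{lem:three}.
H\"older's inequality gives, for $0\le t\le1$,
\[ \norm{W^{3t/8}\Delta_r}\le(3/4)^{r(1-t)}(C/\eta)^{t(2r+2)} . \]
For $t\le1/(C'\log(2/\eta))$ with $C'$ large, this is $O(0.9^r)$.
Sum over $r$.
\end{proof}

\begin{lemma}\label{lem:moment}
If $u$ is an admissible unit vector with $M_1(u)\le B$, then $\abs u_{8B^2}>1/2$.
\end{lemma}
\begin{proof}
Let $u'$ be the normalization of $e^{-tN}u$.
The contraction $e^{-tN}\ot e^{-tN}$ commutes with $L$.
So for small $t>0$ we have $\norm{u-u'}\le1/4$ and $\norm{L(u'\ot u')}^2\le2B^2$, and $u'$ has finite moments.
Bring its covariance matrix to normal form by a Gaussian unitary.
Then $\ip{a_ja_k}=0$ and $\ip{a_j^\dagger a_k}=n_j\delta_{jk}$, with $n_j\le1/2$ for fermions.
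Expanding $L^2$ gives
\[ \norm{L(u'\ot u')}^2=2\sum_jn_j(1\pm n_j)\ge\ip N, \]
with the plus sign for bosons.
By Markov's inequality $\abs{u'}_{8B^2}\ge\sqrt3/2$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We must show that $\abs\psi_n>\eta/8$ for $n=\exp(C\log^2(2/\eta))$.
By \eqref{eq:parity}, some nonzero admissible component of $\psi$, of squared norm $\mu\le1$, has acceptance probability at least $\eta/\mu$ after normalization.
Its normalized version therefore implies the claim for $\psi$, and we may assume that $\psi$ is admissible.

Fix $R=O(\eta^{-8})$ so that the error term in Lemma~\ref{lem:two} is at most $\eta^2/128$.
Then, for unit $\phi$, any $h$, and any $n\ge1$,
\begin{equation}\label{eq:step}
  \abs\phi_{Rn}\le\eta/8\quad\Longrightarrow\quad\abs{K_\phi h}_n\le\tfrac3{128}\eta^2\norm h .
\end{equation}
We build a chain of unit vectors starting at $\psi$.
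Each link $\phi\to\phi'$ will have the property that $\abs\phi_{Rn}\le\eta/8$ implies $\abs{\phi'}_n\le\eta/8$.

\emph{Ascent.}
Given $\phi$ with $p=p(\phi)\ge\eta$, let $E$ be the spectral subspace of $K_\phi$ for $[3p/4,1]$.
It is nonzero because $\ip{\phi|K_\phi|\phi}=p$.
Every unit $h\in E$ equals $K_\phi h'$ with $\norm{h'}\le4/(3\eta)$, so \eqref{eq:step} gives $\abs h_n\le\eta/32$ whenever $\abs\phi_{Rn}\le\eta/8$.
If $\dim E\ge2$, choose such an $h$ orthogonal to $\phi$ and let $\phi'=(\sqrt3\phi+\omega h)/2$.
Averaging over the phase $\omega$,
\[ \E\,p(\phi')=\tfrac1{16}\big(9p+12\ip{h|K_\phi|h}+p(h)\big)\ge\tfrac98p . \]
Fix a phase attaining this bound.
The link is valid because $\sqrt3/16+1/64<1/8$.
After $O(\log(2/\eta))$ such links we reach a vector $\phi$ with $\dim E=1$.

\emph{Smoothing.}
Put $u_0=\phi$, let $u_1$ be a unit vector in $E$, and let $u_{k+1}$ be the normalization of $K_{u_k}u_{k-1}$.
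For a positive operator $K$, replacing a vector $y$ by $Ky$ does not decrease the Rayleigh quotient.
By induction, $\norm{P(u_k\ot u_{k-1})}^2\ge\eta$, and hence $\norm{K_{u_k}u_{k-1}}\ge\eta$.
So all links $u_k\to u_{k+1}$ are valid by \eqref{eq:step}.

Lemma~\ref{lem:gap} gives $M_a(u_1)\le C\eta^{-2}$ for $a=\frac34\,2^{-\ell}$, with $2^\ell=O(\log(2/\eta))$.
Lemma~\ref{lem:four} gives $M_{2a}(u_{k+1})\le C\eta^{-2}M_a(u_k)^2$ for $a\le3/8$.
Thus $M_{3/4}(u_{\ell+1})$ and $M_{3/4}(u_{\ell+2})$ are at most $(C/\eta)^{O(2^\ell)}$.
The second part of Lemma~\ref{lem:four} yields $M_1(u_{\ell+3})\le B=\exp(O(\log^2(2/\eta)))$.

By Lemma~\ref{lem:moment}, $\abs{u_{\ell+3}}_{8B^2}>\eta/8$.
Following the $O(\log(2/\eta))$ links backwards gives $\abs\psi_n>\eta/8$ for $n=8B^2R^{O(\log(2/\eta))}$.
\end{proof}

\section{The test in the limit of many modes}\label{sec:limit}
Fix a free ultrafilter on the integers; limits in $i$ are now taken along it.
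Given Fock spaces $\HH_i$, their ultraproduct is the Hilbert space of bounded sequences $(\psi_i)$ modulo null sequences.
Tensor products of vectors, the operators $P$ and $U_\theta$, and the functions $p$ and $F$ pass to the limit.
Let $V_k$ be the ultraproduct of the $k$-particle subspaces, and let $\VV=\bigoplus_kV_k$ be their closed sum.
A vector $\psi$ splits as $\psi_{\rm b}+\psi_\infty$, with $\psi_{\rm b}\in\VV$ and $\psi_\infty\perp\VV$.

\begin{lemma}\label{lem:split}
We have $P(x\ot\psi_\infty)=P(\psi_\infty\ot x)=0$ for $x\in\VV$, and $p(\psi)=p(\psi_{\rm b})+p(\psi_\infty)$.
If $F(\psi)=0$, then $F(\psi_{\rm b})=F(\psi_\infty)=0$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:two} with $R\to\infty$.
The second follows from the first and number conservation.
For the third, $\Pi_k$ is the average of the Gaussian unitaries $e^{it(N-k)}$, so $F(\Pi_k\psi)\le F(\psi)$.
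Now use that $F$ is a continuous seminorm.
\end{proof}

By \eqref{eq:product}, multiplication $V_k\times V_l\to V_{k+l}$ is well defined.
Call $x\in V_k$, $k\ge1$, \emph{prime} if it is orthogonal to all products of two vectors of positive degree.
Equivalently, every flattening of the tensor $x_i$ along a proper nonempty subset of its legs has operator norm tending to zero.
This is the condition on reduced density matrices in Theorem~\ref{thm:extremal}.
Let $Z_k\subseteq V_k$ be the closed subspace of primes.
By induction on the degree, products of primes span a dense subspace of $\VV$.

\begin{lemma}[Wick rule for primes]\label{lem:wick}
For primes $x_1,\dots,x_k$ and $y_1,\dots,y_l$,
\[ \ip{x_1\cdots x_k|y_1\cdots y_l}=\delta_{kl}\sum_{\pi\in S_k}\pm\prod_j\ip{x_j|y_{\pi(j)}}, \]
where the sign records the reordering of fermionic primes of odd degree.
\end{lemma}
\begin{proof}
Expand the inner product over matchings of tensor legs.
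Suppose that in some matching, a factor $x_j$ and a factor $y_{j'}$ share a nonempty set of legs that is proper for one of them.
Their contraction along these legs has norm at most a flattening norm of one factor times the norm of the other, so it tends to zero.
The remaining contractions are bounded by Cauchy--Schwarz, so this matching contributes nothing.
All other matchings pair whole factors.
Each such pairing occurs $\prod_j(\deg x_j)!$ times, which cancels the normalization of the products.
\end{proof}

Thus $\VV$ is itself a Fock space, with one-particle space $\bigoplus_kZ_k$.
The Wick rule also applies on two copies.
There $x^e$ is prime whenever $x$ is, and
\begin{equation}\label{eq:overlap}
  \ip{x^e|y^{e'}}=(e\cdot e')^k\ip{x|y}\qquad(x,y\in Z_k).
\end{equation}
It follows that the compression of $U_\theta$ to $\VV\ot\VV$ is the second quantization of the operator that acts on $Z_k\ot\CC^2$ as $I\ot G_k$, where
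\begin{equation}\label{eq:G}
  G_k=\begin{pmatrix}c^k&(-s)^k\\ s^k&c^k\end{pmatrix}.
\end{equation}
On $\VV\ot\VV$ we still have $P=\E_\theta U_\theta$, since $U_\theta$ is a trigonometric polynomial at each fixed particle number.

\begin{lemma}\label{lem:prime}
Every unit prime $x\in Z_d$ satisfies $p(x)=\tau$ and $F(x)=0$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:homogeneous}.
For the second, let $\gamma$ be a limit of Gaussian states, and put $A=\ip{\gamma|x}$.
The quantity $\ip{\gamma\ot\gamma|U_\theta|x\ot x}$ does not depend on $\theta$, and involves only $\gamma_{\rm b}$.
Put $z=c^2s^2$.
By \eqref{eq:G}, the quantity equals $(c^6+s^6)A^2=(1-3z)A^2$ for fermions.
For bosons it equals $(1-4z+2z^2)A^2+z^2A'$, with $A'$ independent of $\theta$.
The coefficient of $z$ must vanish, so $A=0$.
\end{proof}

\section{The fermionic and bosonic thresholds}
Call a prime \emph{light} if its degree is at most two, and \emph{heavy} otherwise.
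A vector is light if it lies in the closed span of products of light primes, including the empty product.

\begin{proposition}\label{prop:bounded}
If $\psi\in\VV$ is admissible and $F(\psi)=0$, then $p(\psi)\le\tau\norm\psi^4$.
If equality holds for a unit vector $\psi$, then $\psi=x\chi$, where $x\in Z_d$ and $\chi$ is a light unit vector with $p(\chi)=1$.
\end{proposition}
\begin{proof}
A product of light primes is a product of vectors in $V_2$ and at most one vector in $V_1$.
By Lemma~\ref{lem:cauchy} and admissibility, $\psi$ is orthogonal to all of these.
So $\psi=\psi_1+\psi_{\ge2}$, where the index counts heavy primes.

\emph{Three or more heavy primes.}
Put $y=c^6+s^6=\frac58+\frac38\cos4\theta$.
We have $\norm{G_1}=\norm{G_2}=1$.
For odd $k\ge3$ we have $\norm{G_k}^2=c^{2k}+s^{2k}\le y$, and for even $k\ge4$ we have $\norm{G_k}^2\le(c^4+s^4)^2\le y$.
The compression of $U_\theta$ preserves the total number of heavy primes.
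Where that number is at least three, its norm is at most $y^{3/2}$, and
\[ \beta:=\E_\theta y^{3/2}\le\sqrt{\E_\theta y\cdot\E_\theta y^2}=\sqrt{\tfrac58\cdot\tfrac{59}{128}}<\tfrac{35}{64}\le\tau . \]
Hence $p(\psi)\le p(\psi_1)+\beta(\norm\psi^4-\norm{\psi_1}^4)$.
It remains to treat a unit vector $\psi=\psi_1$.

\emph{One heavy prime in each copy.}
Write $\psi=\sum_j\sqrt{\lambda_j}\,x_j\chi_j$, where the $\lambda_j>0$ sum to one.
Here the $x_j$ are orthonormal heavy primes of degrees $d_j$, and the $\chi_j$ are light unit vectors of definite parity.
By the Wick rule, $\ip{\psi\ot\psi|U_\theta|\psi\ot\psi}=g(\theta)+g'(\theta)$, where $g$ collects the terms in which both heavy primes stay in their copies, and $g'$ those in which they trade places.
Explicitly,
\[ g(\theta)=\sum_{j,k}\lambda_j\lambda_k\,c^{d_j+d_k}\ip{\chi_j\ot\chi_k|U_\theta|\chi_j\ot\chi_k}. \]
The rotation $U_{\pi/2}$ swaps the two factors of $\psi\ot\psi$, so $g'(\theta)=g(\theta+\pi/2)$.
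Moreover, $\pi_t(\ell):=\E_\theta c^te^{-i\ell\theta}$ is the probability that a simple random walk is at $\ell$ after $t$ steps.
Therefore
\[ p(\psi)=2\sum_{j,k}\lambda_j\lambda_k\beta_{jk},\qquad\beta_{jk}=\E\,\pi_{d_j+d_k}(\ell), \]
where $\ell$ is the outcome of measuring $L$ on $\chi_j\ot\chi_k$.
The maximum of $\pi_t$ is $5/16$ for $t=6$, is $35/128$ for $t=7,8$, and is smaller for $t\ge9$.

For fermions this gives $\beta_{jk}\le5/16=\tau/2$.

For bosons it gives $\beta_{jk}\le35/128=\tau/2$, unless $d_j=d_k=3$.
In that case $\chi_j$ and $\chi_k$ are odd, so $\ell=0$ occurs only on the antisymmetric part of $\chi_j\ot\chi_k$.
That part has weight at most $1/2$, and weight zero if $j=k$.
Since $\pi_6(\ell)\le15/64$ for $\ell\ne0$, we again obtain
\[ \beta_{jk}\le\tfrac12\left(\tfrac{20}{64}+\tfrac{15}{64}\right)=\tfrac{35}{128}, \]
with strict inequality if $j=k$.

\emph{Equality.}
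For both statistics, $\beta_{jj}=\tau/2$ forces $d_j=d$.
Then $\beta_{jk}=\tau/2$ forces $\ell=0$ with certainty.
So $\chi_j\ot\chi_k$ is rotation invariant, and in particular symmetric.
Hence all $\chi_j$ are proportional to a single $\chi$ with $p(\chi)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extremal}]
The ``if'' direction is Lemma~\ref{lem:prime}.
For the converse, define
\[ \tau^*=\lim_{\eps\to0}\ \sup\{p(\psi):\psi\text{ an admissible unit vector on any number of modes},\ F(\psi)\le\eps\}. \]
By \eqref{eq:example} and Lemma~\ref{lem:prime}, $\tau^*\ge\tau$.
Take any sequence of admissible unit vectors with $F\to0$ and $p\to\tau^*$.
By Theorem~\ref{thm:local}, after applying Gaussian unitaries its limit $\psi$ has $\mu=\norm{\psi_{\rm b}}^2>0$.
Lemma~\ref{lem:split}, Proposition~\ref{prop:bounded} and the definition of $\tau^*$ give
\[ \tau^*=p(\psi_{\rm b})+p(\psi_\infty)\le\tau\mu^2+\tau^*(1-\mu)^2 . \]
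This forces $\mu=1$ and $\tau^*=\tau$.
Hence $\psi=x\chi$ as in Proposition~\ref{prop:bounded}.

We next remove $\chi$.
By \eqref{eq:known}, $\chi$ is a limit of Gaussian states $\gamma_i$.
Since $\chi\in\VV$, there is an $n$ with $\lim\norm{\Pi_{<n}\gamma_i}^2>1/2$.
In the Bloch--Messiah normal form of $\gamma_i$, the number $N$ is a sum of independent variables.
These are at most $2$ for fermions, and twice negative binomials of shape $1/2$ for bosons.
The bound $\E\,2^{-N}\ge2^{-n-1}$ therefore bounds the mean of $N$, and then every moment, in terms of $n$.
Together with \eqref{eq:product}, this shows that the vectors $x_i\gamma_i$ represent $\psi$.

Now apply a Gaussian unitary taking $\gamma_i$ to the vacuum.
It turns $x_i$ into a polynomial of degree $d$ in creation and annihilation operators, so the new limit has at most $d$ particles.
By Proposition~\ref{prop:bounded} once more, it lies in $Z_d$.
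As this holds along every free ultrafilter, it holds for the whole sequence.

Finally, for a general sequence with $F\to0$ and $p\to\tau$, equation \eqref{eq:parity} and $\tau^*=\tau$ show that one admissible component carries all but $o(1)$ of the norm.
\end{proof}

The proof also shows that $\limsup p\le\tau$ along every sequence with $F\to0$.

\section{Fidelity above the threshold}
To obtain the rate in Theorem~\ref{thm:main}, we show that $p$ strictly decreases away from the extremal states in all but a few directions.

\begin{lemma}\label{lem:hessian}
There is a $\delta>0$ with the following property.
Let $x\in Z_d$ be a unit prime.
Let $h$ have parity $(-1)^d$ and be orthogonal to $V_0,\dots,V_d$ and to $xV_2$.
Then $\norm{P(h\ot x)}^2\le(\tau/2-\delta)\norm h^2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:split} we may assume $h\in\VV$.
Decompose $h$ orthogonally by its degree $k$ and the occupation number $r$ of the prime $x$.
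In the Wick expansion of $\ip{h\ot x|U_\theta|h\ot x}$, the second copy's $x$ either stays or trades places with one of the $r$ factors $x$ in $h$.
So this quadratic form is diagonal in $(k,r)$, and its average over $\theta$ has eigenvalues
\[ \kappa(k,r)=\E_\theta\big[c^{k+d}+r\,c^{k-d}s^{2d}\big]. \]
Only $k\ge d+2$ with $k\equiv d\pmod2$ occur, and $\kappa(k,r)$ strictly decreases in such $k$.
Recall that $\tau/2=b_d$.

If $r=0$, then $\kappa(k,0)\le b_{d+1}<b_d$.

If $r=1$, then $k=d+2$ is excluded because $h\perp xV_2$.
Hence
\[ \kappa(k,1)\le\kappa(d+4,1)<\kappa(d+2,1)=\E_\theta\,c^2(c^{2d}+s^{2d})=b_d . \]

The case $r\ge2$ occurs only for bosons, and then $k\ge4r$.
The quantity $r\,\E_\theta c^{4r-4}s^8$ equals $14/1024$ at $r=2$.
It decreases in $r$, since consecutive terms have ratio $\frac{(r+1)(4r-3)(4r-1)}{r(4r+6)(4r+8)}<1$.
Thus $\kappa(k,r)\le b_6+14/1024=245/1024<280/1024=b_4$.
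\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:parity}, the homogeneous inequality $p(\psi)\le\tau\norm\psi^4+CF(\psi)^2\norm\psi^2$ passes from admissible vectors to all vectors.
Suppose it fails for every $C$.
Then there are admissible unit vectors $\psi_i$ such that, with $F_i=F(\psi_i)$,
\begin{equation}\label{eq:contra}
  p(\psi_i)-\tau>iF_i^2 .
\end{equation}
We have $F_i>0$ by Lemma~\ref{lem:cauchy}, because the products there span the admissible sectors for finite $m$.
Also $F_i\to0$, and hence $p(\psi_i)\to\tau$.

\emph{Choice of frame.}
Write $\psi_i=x_i+h_i$ with $x_i=\Pi_d\psi_i$.
Apply a Gaussian unitary that brings $\norm{h_i}$ within $F_i/i$ of its infimum over all Gaussian unitaries.
By Theorem~\ref{thm:extremal}, $\norm{h_i}\to0$.
By Proposition~\ref{prop:bounded}, $x=\lim x_i$ is a unit prime.
Put
\[ \eps_i=F_i+\norm{h_i},\qquad h=\lim h_i/\eps_i,\qquad f=\lim F_i/\eps_i, \]
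so that $f+\norm h=1$.

We claim that $h\perp xV_2$.
Given $Q\in V_2$, let $D_i$ be multiplication by $Q_i$ minus the adjoint of this operator.
Then $e^{\eps_iD_i}$ is a Gaussian unitary.
Since $x$ is prime, $\lim D_ix_i=Qx$.
The distance of $e^{\eps_iD_i}\psi_i$ from the $d$-particle space is at most
\[ \norm{\psi_i-e^{-\eps_iD_i}x_i}=\norm{h_i+\eps_iD_ix_i}+O(\eps_i^2). \]
Our choice of frame thus gives $\norm h\le\norm{h+Qx}$ for all $Q\in V_2$, which proves the claim.

\emph{Expansion.}
By number conservation, $P(x_i\ot x_i)$ is orthogonal to $h_i\ot x_i$.
Hence
\[ p(\psi_i)=p(x_i)+4\norm{P(h_i\ot x_i)}^2+2\operatorname{Re}\ip{x_i\ot x_i|P|h_i\ot h_i}+O(\eps_i^3). \]
Lemma~\ref{lem:homogeneous} gives $p(x_i)\le\tau-2\tau\norm{h_i}^2+O(F_i^2+\eps_i^4)$.
The components of $h_i$ with fewer than $d$ particles have degree $1$ for fermions and degree $0$ or $2$ for bosons.
So $\norm{\Pi_{<d}h_i}\le CF_i$ by Lemma~\ref{lem:cauchy}.
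In the third term, one of the two factors $h_i$ must contribute such a component, so that term is $O(F_i\eps_i)$.
Altogether,
\begin{equation}\label{eq:final}
  \lim\frac{p(\psi_i)-\tau}{\eps_i^2}\le-2\tau\norm h^2+4\norm{P(h\ot x)}^2+Cf .
\end{equation}
If $f>0$, then \eqref{eq:contra} makes the left side infinite, which is impossible.
If $f=0$, then $\norm h=1$ and $h$ is orthogonal to $V_0,\dots,V_d$.
By Lemma~\ref{lem:hessian} the right side is at most $-4\delta$, again contradicting \eqref{eq:contra}.
This proves the inequality.

\emph{Optimality.}
Let $x$ be the state \eqref{eq:example}.
Let $\gamma$ be the vacuum for bosons, and one particle in an additional mode for fermions.
Put $\psi=\alpha\gamma+\sqrt{1-\alpha^2}\,x$.
By Lemma~\ref{lem:prime}, $F(\psi)\le\alpha+o(1)$.
The vectors $\gamma\ot\gamma$, $\gamma\ot x$ and $x\ot x$ have different particle numbers, and $\norm{P(\gamma\ot x)}^2=\E_\theta c^4=3/8$.
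Therefore
\[ p(\psi)\longrightarrow\alpha^4+\tfrac32\alpha^2(1-\alpha^2)+\tau(1-\alpha^2)^2=\tau+\left(\tfrac32-2\tau\right)\alpha^2+\left(\tau-\tfrac12\right)\alpha^4\ge\tau+\tfrac14\alpha^2 .\qedhere \]
\end{proof}

\end{document}
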